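# Local Search for MAP Is PLS-Complete on Binary Polytrees

Claude

*Autonomous unpublished manuscript*

## Abstract

MAP asks for a most probable instantiation of selected variables in a Bayesian network, given evidence, with the other variables summed out. It is hard to solve or approximate even on polytrees. A standard fallback is hill climbing, which settles for an instantiation that no change of a single variable improves.

We determine the complexity of this fallback. Finding such a local optimum is $\mathrm{PLS}^{\mathrm{PP}}$-complete in general networks and PLS-complete on polytrees. The latter holds when every variable is binary, one node has nine parents, and all others have at most two. It also holds for chain-shaped polytrees with six hidden states, or with eleven hidden states and tables from one fixed finite list.

The difficulty persists when there are no poor local optima. On polytrees with an unbounded number of states in which every local optimum is an exact MAP solution, approximating MAP within $2^{\mathrm{size}^\gamma}$ is PLS-hard for every fixed $\gamma<1$. Unconditionally, there are binary polytrees on which hill climbing with improving moves needs exponentially many steps from both standard initializations. Finally, if moves are rated by belief propagation's evidence retraction in a network with loops, it is NP-hard to decide whether the search has any resting point.

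## 1 Introduction

An instance of MAP consists of a Bayesian network, evidence $\mathbf e$, and a set of MAP variables. The goal is an instantiation $\mathbf x$ of these variables that maximizes $\Pr(\mathbf x,\mathbf e)$. MPE is the case in which all unobserved variables are MAP variables, and Pr is the problem of computing the probability of evidence.

Park [11] showed that MAP is $\mathrm{NP}^{\mathrm{PP}}$-complete, and that it is NP-complete on polytrees, where MPE and Pr are easy. Park and Darwiche [13] showed that on polytrees it is NP-hard to approximate within $2^{\mathrm{size}^\gamma}$ for any $\gamma<1$. De Campos [1] proved NP-hardness for binary polytrees, and gave a fully polynomial approximation scheme for bounded treewidth and a bounded number of states. See [2] for a survey.

The response to hardness in [11, 12, 13] is to couple an inference engine with local search. This raises two questions that NP-hardness does not answer. If inference is exact and cheap, can a local optimum be found efficiently? And if a network is ideal for local search, so that every local optimum is global, does MAP become easy?

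We show that both answers are no, unless every problem in the local search class PLS can be solved in polynomial time. These lower bounds apply to all algorithms, whatever initialization, restarts or larger moves they use.

Locally optimizing a sum of local terms, which is the setting of MPE, has long been known to be PLS-complete [10, 15]. Kaznatcheev and Volgering [8] showed that all ascents from a given start can be exponentially long already at pathwidth three. However, at bounded treewidth such objectives can be maximized globally by dynamic programming, so a local optimum is always easy to find. Our hardness comes from the summation over hidden variables. We know of no earlier PLS-hardness result for MAP at bounded treewidth, even with an unbounded number of states.

Section 2 proves the completeness results. Section 3 turns to approximation, initialization and belief propagation.

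## 2 The Complexity of Local MAP

We first review PLS and describe a construction shared by our reductions. We then treat general networks, chains and binary polytrees.

### 2.1 Complexity Review

A problem in PLS [6] has feasible solutions of polynomial length $\ell$, each with a nonnegative integer value and a set of neighbors. In polynomial time one can test feasibility, produce an initial solution $s_0$, compute values, and either produce a better neighbor or report that there is none. The task is to find a solution with no better neighbor. In $\mathrm{PLS}^{\mathrm{PP}}$ these procedures may use a PP oracle, or equivalently a #P oracle. A reduction maps instances forward and local optima back, in polynomial time and without an oracle.

LOCAL-MAP is the following problem. *Given a Bayesian network with rational parameters, MAP variables and evidence $\mathbf e$, find $\mathbf x$ such that no change of a single MAP variable increases $\Pr(\mathbf x,\mathbf e)$.* After clearing denominators, it is in $\mathrm{PLS}^{\mathrm{PP}}$. On polytrees it is in PLS, since Pr takes polynomial time there [14]. Only hardness remains to be proved.

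We put the problem to be reduced in a normal form. The *code* of a feasible solution $s$ is the integer $2^\ell\,\mathrm{value}(s)+s$. Let $R\ge2$ be a power of two such that $R-1$ exceeds every code. For $0\le k<R$, define $G(k)$ to be

- the code of $s_0$, if $k$ is not a code;
- $R-1$, if $k$ is the code of a local optimum;
- the code of the better neighbor, if $k$ is any other code.

Call $k$ a *goal* if $G(k)=R-1$. The last $\ell$ bits of a goal are a local optimum. Since $G$ increases every code,

$$G(G(k))>G(k)\quad\text{whenever $k$ is not a goal.}\tag{1}$$

For a PLS problem, a circuit for $G$ can be built in polynomial time. For a $\mathrm{PLS}^{\mathrm{PP}}$ problem, $G$ is computable in polynomial time with a #P oracle.

### 2.2 Cells and Counters

Our reductions keep two copies of a computation. One is held in place while the other is rewritten, and then they exchange roles. This idea is standard in PLS-hardness proofs [10, 15]. We use it in the following form.

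A *cell* is a finite graph of states, with distinguished states $A_0,\dots,A_{R-1}$ and two integer-valued functions, the *lock* $L(A)$ and the *pull* $P(A,B)$. They must satisfy two conditions.

- **(C1)** Every local maximum of $L$ is some $A_k$. Moreover, $L(A_k)=\psi(G(k))$ for all $k$, where $\psi$ is strictly increasing on $\{0,\dots,R-1\}$.
- **(C2)** For each $k$, the only local maximum of $P(A_k,\cdot)$ is $A_{G(k)}$.

Take two copies $A^0,A^1$ of the cell, a control bit $c$, and an integer $\Gamma>2\max|P|$. Define

$$\Phi(c,A^0,A^1)=\Gamma L(A^c)+P(A^c,A^{1-c}).\tag{2}$$

A move either flips $c$ or moves one copy along an edge.

**Lemma 1** *At every local maximum of $\Phi$, we have $A^c=A_k$ for a goal $k$, and $A^{1-c}=A_{R-1}$.*

*Proof:* Any increase in the lock outweighs any change in the pull. So $A^c$ is a local maximum of $L$, and equals some $A_k$. By (C2), $A^{1-c}=A_{G(k)}$. If $k$ were not a goal, (1) and (C1) would give $L(A^{1-c})>L(A^c)$, and flipping $c$ would increase $\Phi$. □

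We store integers in the reflected Gray code. A *counter* consists of bits $x_1,\dots,x_N$ and holds the integer $t=t^{(N)}$, where $t^{(0)}=0$ and

$$t^{(j)}=\begin{cases}t^{(j-1)}&\text{if }x_j=0,\\ 2^j-1-t^{(j-1)}&\text{if }x_j=1.\end{cases}$$

The ordinary binary *digits* of $t$, least significant first, are $b_j=x_j\oplus\dots\oplus x_N$. Passing between $t-1$ and $t$ flips the single bit $x_j$, where $j$ is the position of the lowest nonzero digit of $t$.

A *digit form* is a function $F(t)=F(0)+\sum_j w_jb_j$ with integer coefficients. Put $W_j=w_1+\dots+w_j$ and $y_j=F(t^{(j)})-F(0)$. Subtracting from $2^j-1$ complements the lowest $j$ digits. Hence $y_j=y_{j-1}$ if $x_j=0$, and $y_j=W_j-y_{j-1}$ if $x_j=1$. In both cases,

$$y_j=y_{j-1}+x_j(W_j-2y_{j-1}),\qquad y_j^2=y_{j-1}^2+W_j(y_j-y_{j-1}).\tag{3}$$

The first recurrence is that of the Klee–Minty cube [9]. The second shows that $F(t)^2$ is an affine function of $y_1,\dots,y_N$. It is a version of the fact that this cube has a planar shadow showing all its vertices [5].

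### 2.3 The General Case

**Theorem 2** *LOCAL-MAP is $\mathrm{PLS}^{\mathrm{PP}}$-complete.*

*Proof:* By clocking and padding, assume that the algorithm for $G$ asks exactly $m$ counting queries, each with a true answer below $2^h$, and outputs a number in $[0,R)$. We may assume this even when it is given wrong answers.

A cell state consists of counters holding an input $k\in[0,R)$ and proposed answers $a_1,\dots,a_m\in[0,2^h)$. An edge changes one counter by one. Run the algorithm on $k$ with the proposed answers. Let $\mathrm{out}$ be its output and $N_j$ the true answer to its $j$th query. Then $N_j$ depends only on $k,a_1,\dots,a_{j-1}$. With $K=4^h$, put

$$\mathrm{pen}=\sum_{j=1}^mK^{m-j}(a_j-N_j)^2.$$

This is an $m$-digit number in base $K$. If it is nonzero, moving the first wrong $a_j$ one step toward $N_j$ decreases it.

Let $A_k$ be the state with input $k$ and correct answers. Writing $k_B$ for the input held by $B$, set

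$$L(A)=\mathrm{out}(A)-R\,\mathrm{pen}(A),\qquad P(A,B)=-K^m\bigl(k_B-\mathrm{out}(A)\bigr)^2-\mathrm{pen}(B).$$

A local maximum of $L$ has no penalty, and $L(A_k)=G(k)$. This gives (C1). A local maximum of $P(A_k,\cdot)$ has $k_B=G(k)$ and then no penalty. This gives (C2).

Let $\mathbf x$ consist of $c$ and the bits of both cells. The function $\Phi(\mathbf x)$ is obtained from #P functions and polynomial-time functions by polynomially many sums, differences and squarings of bounded depth. It is therefore in GapP, and so $\Phi+2^p$ is in #P for some polynomial $p$ [4]. Thus we can build a Boolean circuit $C(\mathbf x,\mathbf r)$ that accepts exactly $\Phi(\mathbf x)+2^p$ strings $\mathbf r$.

As in [11], make the inputs uniform roots, make the gates deterministic nodes, and observe that the output is true. Then $\Pr(\mathbf x,\mathbf e)$ is an increasing affine function of $\Phi(\mathbf x)$. Every move of Lemma 1 is a single flip, so every local optimum contains a goal. □

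### 2.4 Local MAP on Chains

A *chain* is the polytree used in [11, Theorem 5]. It has MAP roots $X_1,\dots,X_n$ and state variables $S_0,\dots,S_n$. The parents of $S_i$ are $S_{i-1}$ and $X_i$, and $S_n$ is observed. In our chains every $X_i$ is binary with a uniform prior.

A chain with few states has no room for the wires of a circuit. We instead pack the wires into one number, in the manner of subset-sum reductions. To avoid false local optima, we make this number monotone in the counter that holds the computation.

**Lemma 3** *From a circuit for $G$ one can compute in polynomial time a digit form $Y$ and an integer $\Lambda\ge32R$ with the following properties. Here $k(t)$ is the number given by the top $\log_2R$ digits of $t$.*

*(a) $Y(t+1)-Y(t)>2R$ for all consecutive counter values.*

*(b) $|Y(t)-\Lambda k(t)|<\Lambda/4$ for all $t$.*

*(c) For each $k$ there is a $t_k$ with $k(t_k)=k$ and $Y(t_k)=\Lambda k+G(k)-R$.*

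*Proof:* Let the circuit have NAND gates $1,\dots,m$ in topological order. From most to least significant, the digits of $t$ are the input bits, followed by $v_1,s_1,\dots,v_m,s_m$. Here $v_j$ is the proposed output of gate $j$, and $s_j$ is a slack digit. If $\alpha_j,\beta_j$ are the digits feeding gate $j$, put

$$\mathrm{err}_j=2v_j+s_j+\alpha_j+\beta_j-3\in[-3,2].$$

Exactly one pair $(v_j,s_j)$ makes this zero, and it has $v_j=\mathrm{NAND}(\alpha_j,\beta_j)$. Let $\mathrm{out}(t)\in[0,R)$ be the number on the proposed output wires. With $K=32R$ and $\Lambda=K^{m+1}$, define

$$Y(t)=\Lambda k(t)+\sum_{j=1}^mK^{m+1-j}\,\mathrm{err}_j+\mathrm{out}(t)-R.$$

Taking $t_k$ to be the correct computation on input $k$ gives (c). For (b), the terms after the first total at most $3\Lambda/(K-1)+R<\Lambda/4$ in absolute value.

For (a), consider the most significant digit where $t$ and $t+1$ differ. If it belongs to gate $j$, then $k$ and all earlier errors agree, and $\mathrm{err}_j$ rises by at least one. Put $p=m+1-j$ in this case. If it is an input digit, then $k$ rises, and we put $p=m+1$. In either case $Y$ rises by at least

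$$K^p-5\sum_{i=1}^{p-1}K^i-R\ \ge\ K^p/2-R\ >\ 2R.\qquad\square$$

The next lemma is a form of Turakainen's conversion of weighted automata into stochastic ones [16].

**Lemma 4** *Suppose $\Phi(\mathbf x)$ is the $(1,1)$ entry of a product $M_{1,x_1}\cdots M_{n,x_n}$ of rational $w\times w$ matrices. One can build in polynomial time a chain with $w+1$ states and positive CPTs in which $\Pr(\mathbf x,\mathbf e)$ is an increasing affine function of $\Phi(\mathbf x)$.*

*Proof:* Let $u$ be the uniform distribution on $w+1$ states, and let $\mathbf 1_i$ denote the $i$th unit vector. Let $V$ have rows $\mathbf 1_i-\mathbf 1_{w+1}$, and let $V'$ have columns $\mathbf 1_i-u$, for $1\le i\le w$. Then $VV'=I$, $uV'=0$, and the rows of $V$ sum to zero.

Give $S_0$ the distribution $u+\delta\,\mathbf 1_1V$. When $X_i=x$, use the transition matrix

$$\tfrac1{w+1}J+\delta\,V'M_{i,x}V,$$

where $J$ is the all-ones matrix and $\delta>0$ is small enough that all entries are positive. This step sends the distribution $u+aV$ to $u+\delta\,aM_{i,x}V$. Hence $\Pr(S_n=1\mid\mathbf x)=1/(w+1)+\delta^{n+1}\Phi(\mathbf x)$. Take $S_n=1$ as the evidence. □

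**Theorem 5** *LOCAL-MAP is PLS-complete on chains with six states and positive CPTs. It is PLS-hard even on such chains in which every local optimum is global.*

*Proof:* The cell is one counter, with edges between consecutive values and with $A_k=t_k$. Let $D(t)=Y(t)-\Lambda k(t)$, which is also a digit form. Set

$$L(t)=-D(t)^2,\qquad P(t,t')=-\bigl(Y(t')-\Lambda(D(t)+R)\bigr)^2.$$

By (a) and (c), $|Y(t)-\Lambda k|$ strictly decreases with each step of $t$ toward $t_k$. The values $t$ with $k(t)=k$ form an interval containing $t_k$, so every local maximum of $L$ is some $t_k$. Also $L(t_k)=-(R-G(k))^2$. This proves (C1). Since $D(t_k)+R=G(k)$, the same observation proves (C2).

By Lemma 1, every local maximum of $\Phi$ contains a goal. It has value $-\Gamma-(R-G(R-1))^2$, which does not depend on the goal. So every local maximum is global.

It remains to write $\Phi$ as a matrix product. Let $y_j$ and $d_j$ be the intermediate values in (3) for $Y$ and $D$. The row vector

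$$(1,\ y_j,\ y_j^2,\ d_j,\ d_j^2)$$

starts at $\mathbf 1_1$, and is updated by an integer matrix depending on $x_j$. For each $c$, the function $\Phi$ is a bilinear form in the final vectors of the two cells. Multiply the matrices of the first cell, then the matrix of this bilinear form, then the transposed matrices of the second cell in reverse order. The $(1,1)$ entry is $\Phi$, and Lemma 4 applies with $w=5$. □

Parameters of high precision are not needed.

**Corollary 6** *There is a fixed finite list of positive CPTs such that LOCAL-MAP is PLS-complete on chains with eleven states that use only these CPTs.*

*Proof:* Work with vectors $(v,v')\in\mathbb Q^5\times\mathbb Q^5$ and the following finite set of linear operations:

- add one coordinate to another, or subtract it;
- double or halve a coordinate;
- multiply $v'$ by the current MAP bit;
- replace $(v,v')$ by $(v',0)$.

For an integer $a$, we can add $av_i$ to $v'_j$ in $O(\log(|a|+2))$ operations. Double $v_i$ repeatedly, add or subtract it at the nonzero binary digits of $|a|$, and halve it back.

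To send $(v,0)$ to $(vM_x,0)$, add $v(M_1-M_0)$ to $v'$, multiply $v'$ by $x$, add $vM_0$ to $v'$, and apply the last operation. Each operation that ignores $x$ gets a dummy MAP variable. Now apply Lemma 4 with $w=10$ and one fixed $\delta$. □

Theorem 5 also gives PLS-completeness on trees with twelve states. Merge $X_i$ and $S_i$ into one hidden variable, give it a MAP child that copies the $X_i$ component, and enter the evidence through an observed child of the last variable.

### 2.5 Local MAP on Binary Polytrees

Binary *trees* with positive CPTs are easy. Relabel the states from the root down so that every CPT is log-supermodular. Marginalization preserves this property [7], so the gain from setting a MAP variable to 1 is nondecreasing in the others. Starting from all zeros and making improving flips from 0 to 1 therefore ends at a local optimum. Polytrees behave differently.

**Theorem 7** *LOCAL-MAP is PLS-complete on polytrees with binary variables and positive CPTs, even if one node has nine parents and all others have at most two.*

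We first describe what a binary polytree can compute. A function is *multi-affine* if it is affine in each argument separately. A *formula* is a rooted tree whose leaves are distinct bits and whose gates are multi-affine functions of boundedly many inputs, with rational coefficients. The next lemma enters an objective as evidence, as Cooper did for utilities [3].

**Lemma 8** *Let $\Phi(\mathbf x)=\mathrm{const}+\sum_g\lambda_g\,g(\mathbf x)$ be integer valued, where $g$ ranges over the leaves and gates of a formula. One can build in polynomial time a binary polytree with uniform MAP roots $\mathbf x$ such that*

$$\Pr(\mathbf x,\mathbf e)=\alpha+\beta\bigl(\Phi(\mathbf x)+\rho(\mathbf x)\bigr),\qquad\beta>0,\quad|\rho(\mathbf x)|\le1/10.$$

*Its graph is the formula with an observed child added to each node, and all CPT entries lie in $[0.45,0.55]$. In particular, every local optimum of the network is a local maximum of $\Phi$.*

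*Proof:* For each node $g$ we define a two-valued variable $T_g$ with $\mathbb E[T_g\mid\mathbf x]=g(\mathbf x)$. At a leaf it is the bit itself. If $g=\phi(g_1,\dots,g_r)$, let $T_g$ take the values $\pm B_g$ with probabilities

$$\frac12\left(1\pm\frac{\phi(T_{g_1},\dots,T_{g_r})}{B_g}\right).$$

Here $B_g$ is the least positive integer that is at least ten times the largest possible $|\phi(T_{g_1},\dots,T_{g_r})|$. The inputs are independent given $\mathbf x$, so multi-affinity gives the required expectation. Bit lengths add over disjoint subformulas, and so remain polynomial.

Let $B=1+\sum_g\max|\lambda_gT_g|$ and $\tau=1/(10B^2)$. Give each $T_g$ an observed child with likelihood $(1+\tau\lambda_gT_g)/2$. Then $\Pr(\mathbf x,\mathbf e)$ is proportional to

$$\mathbb E\Bigl[\prod_g(1+\tau\lambda_gT_g)\Bigm|\mathbf x\Bigr].$$

The terms of degree at most one in $\tau$ give $1+\tau\sum_g\lambda_g\,g(\mathbf x)$. The others total at most $\exp(\tau B)-1-\tau B\le(\tau B)^2=\tau/10$ in absolute value. □

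The cell of Theorem 5 does not fit this lemma. By (3), a counter can pass one digit form $F$ to a later gate, and it can contribute a multiple of $F^2$ to the objective. But the coefficient of $F^2$ is fixed, whereas the control bit must switch the lock on and off.

We therefore replace the square by the product of two counters, which a gate can switch. The two counters must be held together strongly, yet must be able to advance one flip at a time at no cost.

Let $F$ be a strictly increasing digit form. A step between consecutive values that flips $x_j$ changes $F$ by the amount $\Delta_j=w_j-W_{j-1}>0$, which depends only on $j$. A *slider* for $F$ is a pair of counters $t,t'$, with bits $x_j,x'_j$, *signals* $f=F(t)$ and $f'=F(t')$, and *binding*

$$H=-(f-f')^2+\sum_j\Delta_j^2\,(x_j-x'_j).$$

When $\{t,t'\}=\{i,i+1\}$, the counters differ in one bit $j$. Write $[i,i+1]$ for the one of these two states that has $x_j=1$ and $x'_j=0$. The *track* is the sequence

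$$(0,0),\ [0,1],\ (1,1),\ [1,2],\ (2,2),\ \dots,\ (2^N-1,2^N-1).$$

Each forward step on the track is a single flip. It raises one signal and leaves the other unchanged.

**Lemma 9**

*(a) The binding is zero on the track. Off the track, it is increased by moving one counter a step toward the other.*

*(b) Let $a$ lie strictly between the least and greatest values of $F$. At any local maximum of $-ff'+a(f+f')$ along the track, $\min(f,f')\le a\le\max(f,f')$.*

*Proof:* (a) If $t=t'$, then $H=0$. At $[i,i+1]$ we have $H=-\Delta_j^2+\Delta_j^2=0$. The other state with $\{t,t'\}=\{i,i+1\}$ has $H=-2\Delta_j^2$, and one step makes it zero.

Now let $|t-t'|\ge2$ and $d=|f-f'|$. Move $t$ one step toward $t'$, flipping some bit $j$. Then $d>\Delta_j$, and $H$ rises by at least

$$d^2-(d-\Delta_j)^2-\Delta_j^2=2\Delta_j(d-\Delta_j)>0.$$

(b) Suppose both signals are below $a$. Then a forward step exists. It raises one signal, say $f$, by some $\Delta>0$, and changes the function by $\Delta(a-f')>0$. If both signals are above $a$, a backward step improves in the same way. □

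*Proof of Theorem 7:* Take $Y$ and $\Lambda$ from Lemma 3, and define two digit forms:

$$U(2t+b)=4Y(t)+1+4R(2b-1)\quad(b\in\{0,1\}),\qquad Z(i)=2\Lambda(2i-1)\quad(0\le i<2R).$$

Both are strictly increasing; for $U$ this follows from Lemma 3(a). We use three further facts.

1. All values of $Z$ are even. All values of $U$ are $1$ modulo $4$, so the mean of any two of them is odd.
2. By Lemma 3(b), $|U(2t+b)-4\Lambda k(t)|<2\Lambda$. So all values of $U$ lie strictly between $Z(0)$ and $Z(R)$.
3. By Lemma 3(c), $U(2t_k)<4\Lambda k<U(2t_k+1)$. Also, $4\Lambda k$ is the mean of $Z(k)$ and $Z(k+1)$.

*The cell.* It consists of a slider for $U$, with signals $u,u'$, and a slider for $Z$, with signals $z,z'$. The means $\bar u=(u+u')/2$ and $\bar z=(z+z')/2$ are integers. A cell state places both sliders on their tracks, and an edge moves one slider by one step. The state $A_k$ places them at $[2t_k,2t_k+1]$ and $[k,k+1]$. In that state,

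$$\bar z=4\Lambda k,\qquad\bar u-\bar z=4(G(k)-R)+1.\tag{4}$$

*The lock.* Define

$$L=-uu'+2\bar u\bar z-zz'.$$

Consider a local maximum. As a function of the $Z$ slider, $L$ has the form in Lemma 9(b) with $a=\bar u$, up to an additive constant. By facts 1 and 2, this slider is at $[k,k+1]$ for some $0\le k<R$. As a function of the $U$ slider, $L$ has the same form with $a=\bar z=4\Lambda k$. By fact 3, that slider is at $[2t_k,2t_k+1]$. So the state is $A_k$. By (4),

$$L(A_k)=(4R)^2+(2\Lambda)^2-\bigl(4(R-G(k))-1\bigr)^2,$$

which is strictly increasing in $G(k)$. This proves (C1).

*The pull.* Define

$$a(A)=\Lambda(\bar u_A-\bar z_A-1+4R),$$

$$P(A,B)=-u_Bu'_B-z_Bz'_B+a(A)\,(u_B+u'_B+z_B+z'_B).$$

By (4), $a(A_k)=4\Lambda G(k)$. Apply Lemma 9(b) to each slider of $B$, and use fact 3 with $G(k)$ in place of $k$. This shows that a local maximum of $P(A_k,\cdot)$ must be $A_{G(k)}$, proving (C2).

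*The objective.* The MAP variables are $c$ and the bits of the eight counters in the two cells. The expressions above define the function $\Phi$ of (2) as an integer for every instantiation, including those off the tracks. Choose an integer $\Gamma'>2\max|\Phi|$, and let

$$\Phi^*=\Gamma'(H_1+H_2+H_3+H_4)+\Phi,$$

where the $H_i$ are the bindings of the four sliders. By Lemma 9(a), a local maximum of $\Phi^*$ has every slider on its track. Steps along the tracks and flips of $c$ keep all bindings at zero. So the state is a local maximum in the sense of Lemma 1, and contains a goal.

*The network.* Compute each of the eight signals with two-input gates, using the first recurrence in (3). Feed the signals and $c$ to a single gate that computes $\Phi$ plus the four terms $2\Gamma'ff'$ from the bindings. This function is multi-affine in its nine inputs.

What remains of $\Phi^*$ is a linear combination of MAP bits and squared signals. By the second identity in (3), each squared signal is an affine function of gate values. Lemma 8 now gives the polytree. All numbers used have polynomially many bits. □

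## 3 Approximating MAP by Local Search

The hard instances of Theorems 5 and 7 depend on very small improvements. Some such dependence is unavoidable: a search that accepts only improvements by a factor of $1+\epsilon$ stops after $\mathrm{poly}(\mathrm{size},1/\epsilon)$ steps. One might hope that little is lost by ignoring the small improvements. We show that an exponential factor can depend on them. We then consider the two other components of the algorithm in [11], its initialization and its use of belief propagation.

### 3.1 When Every Local Optimum Is Global

Call a MAP instance *benign* if every local optimum is global. On a benign instance, hill climbing run to completion returns an exact MAP solution from every start.

**Theorem 10** *Fix $0<\gamma<1$. On benign chains, with no bound on the number of states, finding an instantiation whose probability is within a factor $2^{\mathrm{size}^\gamma}$ of the optimum is PLS-hard. It can be done in polynomial time if and only if every PLS problem can be solved in polynomial time.*

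*Proof:* An algorithm for LOCAL-MAP solves benign instances exactly, so it suffices to prove hardness. We combine Theorem 5 with the random clause selector of [11] and the repetition of [13].

Let $p(\mathbf x)=\Pr(\mathbf e\mid\mathbf x)\in(0,1)$ in the chain of Theorem 5. For each cell $i\in\{0,1\}$, introduce these tests:

- for each gate $j$: either $c\ne i$, or $\mathrm{err}_j=0$ in cell $i$;
- for each output wire: either $c\ne i$, or its digit is 1 in cell $i$.

Let $q$ be the number of tests. At least half of them always pass. If all pass, the input held by cell $c$ is a goal. By Lemma 1, all pass at every local maximum of $p$.

A test depends on $c$ and at most four digits, and each digit is a parity of MAP bits. So a chain can evaluate any one test with 32 states.

Build a *block* that reads a new MAP bit $v$ and then reads $\mathbf x$. If $v=1$, it selects a test uniformly and accepts if the test passes. If $v=0$, it runs the chain of Theorem 5. It then accepts with probability $1-1/(2q)$ if that chain ends in its evidence state, and with probability $1-1/q$ otherwise. The acceptance probability $Q$ therefore satisfies

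$$Q(0,\mathbf x)=1-\frac1q+\frac{p(\mathbf x)}{2q},\qquad Q(1,\mathbf x)\in\Bigl[\frac12,\,1-\frac1q\Bigr]\cup\{1\}.$$

If $v=1$ and a test fails, flipping $v$ improves $Q$. If $v=0$, then either some flip of $\mathbf x$ improves $p$, or all tests pass and flipping $v$ improves $Q$. So every local maximum has $Q=1$.

Concatenate $r$ blocks with separate MAP variables. Acceptance leads to the start of the next block, and rejection leads to an absorbing state. The evidence is that the last block accepts. Then $\Pr(\mathbf x,\mathbf e)$ is proportional to the product of the $r$ positive values of $Q$. At a local optimum every factor is 1, so the instance is benign.

If no block has $Q=1$, the product is at most $(1-1/(2q))^r\le2^{-r/(2q)}$. The network has size $O(r\log r)$ times that of one block. Since $\gamma<1$, a polynomially large $r$ gives $r/(2q)>\mathrm{size}^\gamma$. Any instantiation within the stated factor then has a block with $Q=1$, and that block contains a goal. □

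With a bounded number of states, the approximation scheme of [1] applies to chains, so the analogous approximation problem is easy.

### 3.2 Initializing the Search

Two starting points are used in [11]. The *MPE initialization* projects a most probable explanation onto the MAP variables. The *ML initialization* gives each MAP variable its most probable value given the evidence. Both can be computed exactly on polytrees. The following bound needs no complexity assumption.

**Theorem 11** *For each $N\ge3$ there is a binary polytree of size polynomial in $N$, with $2N$ MAP variables, at most two parents per node, and a unique local optimum. From either the MPE or the ML initialization, every sequence of improving flips needs at least $2^{N-2}$ steps to reach that optimum.*

*Proof:* Take one slider for $F(t)=t$, so that every $\Delta_j=1$. With $\Gamma=8^N$, let

$$\Phi=\Gamma^2(x_N+x'_N)+\Gamma H+(t+t').$$

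A change in any of these three terms outweighs all changes in later ones. Apply Lemma 8, using a final gate that computes $tt'$.

At a local optimum, $x_N=x'_N=1$, so both counters are in the upper half of their range. Moving one toward the other keeps them there. By Lemma 9(a) the slider is on its track, and it must then be at the top end. So the local optimum is unique.

We next show that the ML initialization is all ones. By (3),

$$t^2=(2^N-1)\,t-\sum_{j<N}2^j\,t^{(j)}.$$

Let the other bits be uniform, and change $x_i$ from 0 to 1, where $i<N$. The mean of $t^{(i)}$ rises by $2^{i-1}$, and the mean of every other $t^{(j)}$ is unchanged. Thus the means of $t$ and $tt'$ are unchanged, and the mean of $H$ rises by at least $2^{2i-1}-1\ge1$. The same holds for $x'_i$. For $i=N$, the first term of $\Phi$ favors the value 1. In every case the mean of $\Phi$ rises by at least one, which exceeds the error in Lemma 8.

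To fix the MPE initialization, give each MAP variable $X$ an unobserved child that equals 1 when $X=1$ and is uniform otherwise. This leaves $\Pr(\mathbf x,\mathbf e)$ unchanged. Apart from its uniform prior, $X$ occurs in only two other CPTs. In any complete instantiation with $X=0$, setting $X$ and its new child to 1 multiplies the probability by at least $2(9/11)^2>1$. So the MPE initialization is also all ones.

At this start, $t=t'\le2^N-1-2^{N-2}$. An improving flip cannot lower $\Phi$, so the search stays on the track. A flip leaves one counter fixed, and the counters on the track differ by at most one. Hence each flip changes $t+t'$ by at most two, while $t+t'$ must rise by at least $2^{N-1}$. □

### 3.3 Evidence Retraction in Networks with Loops

Belief propagation (BP) is exact on polytrees, so the polytree results above apply unchanged when BP rates the moves. In a network with loops, the method of [11] runs BP with the current instantiation entered as evidence. It then estimates the improvement from changing a root $X$ from $x$ to $x'$ as

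$$\frac{\Pr(x')}{\Pr(x)}\prod_C\frac{M_{CX}(x')}{M_{CX}(x)},$$

where $M_{CX}$ is the message from child $C$. Call an instantiation a *resting point* if no estimate exceeds one. A true local optimum always exists, but a resting point need not.

**Theorem 12** *Deciding whether a resting point exists is NP-hard. This holds for binary networks in which instantiating the MAP variables cuts every loop and all MAP instantiations are equally probable.*

*Proof:* Given a 3-CNF formula, make its variables uniform MAP roots. For each clause, add a hidden child $T$ of its variables. Let $T=1$ if the clause is satisfied, and let $T$ be uniform otherwise. Choose one variable $X$ of the clause, and give $X$ and $T$ two common observed children with these likelihoods:

| | $X=0$ | $X=1,\ T=0$ | $X=1,\ T=1$ |
|---|---|---|---|
| $\Pr(o_1\mid X,T)$ | $1/2$ | $1/4$ | $1$ |
| $\Pr(o_2\mid X,T)$ | $1/2$ | $1$ | $1/4$ |

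The product of the likelihoods is always $1/4$, so all MAP instantiations are equally probable.

Fix an instantiation $\mathbf x$. The messages leaving the MAP variables are indicators, and the rest of the network is a forest, so BP converges. The two messages reaching $T$ from its children have a constant product. Hence the messages from $T$ to its parents are constant.

The message from $T$ to $O_1$ is proportional to $\Pr(T\mid\mathbf x)/\Pr(o_1\mid x,T)$. So $O_1$ contributes the factor $\mathbb E[\theta\mid\mathbf x]$ to the estimate for $X$, where

$$\theta=\frac{\Pr(o_1\mid x',T)}{\Pr(o_1\mid x,T)}.$$

Likewise, $O_2$ contributes $\mathbb E[1/\theta\mid\mathbf x]$. The two values of $\theta$ are $2$ and $1/2$. The product of the contributions is therefore 1 if the clause is satisfied, and $25/16$ if it is not. The resting points are exactly the satisfying assignments. □

## 4 Conclusion

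The gap between MAP and the problems MPE and Pr remains when only a local optimum is requested. Finding one is $\mathrm{PLS}^{\mathrm{PP}}$-complete in general and PLS-complete on binary polytrees. With an unbounded number of states, even the promise that hill climbing always ends at an exact solution leaves approximation on polytrees PLS-hard.

Two boundary cases remain open: binary polytrees in which every node has at most two parents, and trees with three states. Also, the unconditional bound of Theorem 11 covers only improving moves. For searches that also make random moves, our lower bounds are conditional on the hardness of PLS for randomized algorithms.
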